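\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\numberwithin{equation}{section}

\begin{document}
\title{The threshold window of the Ising perceptron,\\ uniformly in the margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Select each $x\in\{-1,1\}^N$ independently with probability $p$, and intersect the half cubes $\{y:x\cdot y\ge\kappa\sqrt N\}$ over the selected points. The margin $\kappa$ may depend on $N$, subject to $2-N<\kappa\sqrt N\le N$. Let $b$ be the fraction of the cube that one half cube excludes, and let $m=N/(b(1+\kappa_+^2))$. We show that the probability of an empty intersection rises from $e^{-\ell}$ to $1-e^{-\ell}$ while $p$ is multiplied by $1+\Theta(\sqrt{\ell/m}+\ell/N)$, provided that $C\le\ell\le c\min\{m,N^{1/20}\}$. All constants are absolute. We deduce that the threshold is sharp if and only if $\limsup\kappa/\sqrt N\le0$. When $Nb$ has a finite limit, we also find the limiting profile of the transition.
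\end{abstract}

\section{Introduction}
Write $\Sigma_N=\{-1,1\}^N$. Given a margin $\kappa$, attach to each $x\in\Sigma_N$ the half cube
\[
H(x):=\{y\in\Sigma_N:x\cdot y\ge\kappa\sqrt N\}.
\]
Under $\P_p$, let $(\omega_x)_{x\in\Sigma_N}$ be independent Bernoulli variables of mean $p$. The \emph{Ising perceptron under Bernoulli disorder} concerns the event
\[
\mathcal E:=\Big\{\bigcap_{x:\omega_x=1}H(x)=\varnothing\Big\}.
\]
Define $p_N(\theta)$ by $\P_{p_N(\theta)}(\mathcal E)=\theta$. Xu \cite{Xu} proved that for each fixed $\kappa$, all large $N$ and all $\epsilon\ge(\log\log N)^{-1/10}$,
\begin{equation}\label{eq:xu}
\frac{p_N(1-\epsilon)}{p_N(\epsilon)}-1\le(\log\log N)^{-1/10}.
\end{equation}

We determine the order of the left side when $\kappa$ is allowed to depend on $N$. We always assume
\begin{equation}\label{eq:range}
2-N<\kappa\sqrt N\le N .
\end{equation}
This says that $\Sigma_N\setminus H(x)$ is a Hamming ball of some radius in $\{1,\dots,N-1\}$, so $\mathcal E$ is the event that random balls of this radius cover the cube. With $\kappa_+=\max\{\kappa,0\}$, put
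\[
b:=1-\frac{|H(x)|}{2^N},\qquad k:=1+\kappa_+^2,\qquad m:=\frac{N}{bk},\qquad
\Delta(\ell):=\sqrt{\frac{\ell}{m}}+\frac{\ell}{N}.
\]

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. If \eqref{eq:range} holds and $\epsilon=e^{-\ell}$ with $C\le\ell\le c\min\{m,N^{1/20}\}$, then $cm\le2^Np_N(1/2)\le Cm$ and
\begin{equation}\label{eq:main}
c\,\Delta(\ell)\le\frac{p_N(1-\epsilon)}{p_N(\epsilon)}-1\le C\,\Delta(\ell).
\end{equation}
If also $\kappa\ge-K$, the same conclusions hold for all $C\le\ell\le cm$, with $c$ and $C$ depending only on $K$.
\end{thm}

For a fixed small $\epsilon$, the relative width of the window therefore has order
\[
\frac{1+\kappa}{\sqrt N}\ \text{ if }0\le\kappa=o(\sqrt N),\qquad
\sqrt{\frac bN}\ \text{ if }\kappa\le0\text{ and }b\ge\frac1N,\qquad
\frac1N\ \text{ if }b\le\frac1N .
\]
The last two regimes meet at $\kappa\sim-\sqrt{2\log N}$. In the special case of a fixed margin, the right side of \eqref{eq:xu} is replaced by the order $\sqrt{\log(1/\epsilon)/N}$, which remains correct down to $\epsilon=e^{-cN}$. We also obtain the full list of margins at which the threshold is sharp.

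\begin{cor}\label{cor:sharp}
Let $\kappa=\kappa_N$ satisfy \eqref{eq:range}. Then $p_N(1-\epsilon)/p_N(\epsilon)\to1$ for every $\epsilon\in(0,1/2)$ if and only if $\limsup_N\kappa_N/\sqrt N\le0$.
\end{cor}

In the third regime, and at its boundary with the second, the profile of the transition is explicit.

\begin{thm}\label{thm:limit}
Let $\kappa=\kappa_N$ satisfy \eqref{eq:range}, and suppose that $Nb\log2\to\sigma^2\in[0,\infty)$. Fix $a>0$ and choose $p$ so that the expected size of the intersection, $2^N(1-p)^{2^Nb}$, equals $a$. Then, with $Z$ standard normal,
\[
\P_p(\mathcal E)\longrightarrow\E\exp\big(-ae^{\sigma Z-\sigma^2/2}\big).
\]
\end{thm}

\subsection{Ising perceptron and its margin}
Krauth and M\'ezard \cite{KM} predicted the location of the threshold. At $\kappa=0$, its order was established by Kim and Roche \cite{KR} and by Talagrand \cite{Tal}. For Gaussian disorder and $\kappa=0$, Ding and Sun \cite{DS} proved the predicted lower bound and Huang \cite{Hua} the predicted upper bound, each under a numerical condition. A computer-assisted verification of these conditions is given in the preprint \cite{Shm}. Li, Schramm and Zhou \cite{LSZ} studied the location in the Gaussian model when first $N\to\infty$ and then $\kappa\to\pm\infty$. Our $m$ has the order that appears in their results.

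The works closest to ours are \cite{Xu}, which uses Hatami's theorem on Boolean functions of small total influence, and that of Nakajima and Sun \cite{NS}. The latter extends Talagrand's estimates on the effect of one added constraint, and proves a sharp threshold sequence for general activation functions and subgaussian disorder. Both keep the constraint fixed as $N\to\infty$, and neither identifies the order of the window. Altschuler \cite{Alt2} treats the complementary problem of concentration of the optimal margin, under Gaussian disorder.

More is known for the symmetric perceptron, where the first moment locates the threshold \cite{APZ,PX,ALS}. For Gaussian disorder, its window was bounded by Altschuler \cite{Alt} and described exactly by Sah and Sawhney \cite{SS}. Their limit, like the one in Theorem \ref{thm:limit}, is a lognormal mixture of Poisson probabilities.

\subsection{Concentration theorems}
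Throughout, $\xi,\xi_1,\xi_2,\dots$ are independent uniform vectors in $\Sigma_N$, and coordinates are written as superscripts. We use without comment the inequalities of Chernoff and Hoeffding (the latter also for sampling without replacement), the bounded differences inequality and Gaussian concentration; see \cite{BLM}. We also need three further results.

\begin{thmx}[Hypercontractivity, {\cite[Chapter 9]{OD}}]\label{thm:hyper}
Let $a\in[0,1]$, and obtain $\xi'$ from $\xi$ by reversing each coordinate independently with probability $(1-a)/2$. Then $\E[f(\xi)f(\xi')]\le\|f(\xi)\|_{1+a}^2$ for every $f:\Sigma_N\to\R$.
\end{thmx}

\begin{thmx}[{\cite[Lemma 4.2]{Tal}, see also \cite[Lemma 6.1]{Xu}}]\label{thm:tal}
There are absolute constants $C,\gamma_0>0$ such that, if $y_1,\dots,y_j\in\Sigma_N$ have pairwise inner products at most $N/2$, then $\P(\xi\cdot y_i<0\text{ for all }i)\le Cj^{-\gamma_0}$.
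\end{thmx}

\begin{thmx}[Contraction principle, {\cite[Chapter 11]{BLM}}]\label{thm:contr}
If $U\subset\R^n$ is finite, $f:\R\to\R$ is $1$-Lipschitz and the $\varepsilon_i$ are independent uniform signs, then $\E\max_{u\in U}\sum_i\varepsilon_if(u^i)\le\E\max_{u\in U}\sum_i\varepsilon_iu^i$.
\end{thmx}

Let $S_M:=\bigcap_{i\le M}H(\xi_i)$, with $S_0=\Sigma_N$, and let $\F_j:=\sigma(\xi_1,\dots,\xi_j)$. For a real function $\Phi$ on subsets of $\Sigma_N$ that is increasing under inclusion, put
\[
D(S,x):=\Phi(S)-\Phi(S\cap H(x))\ge0 .
\]
Controlling fluctuations through the effect of one constraint is a standard method. See \cite{NS} for the perceptron and \cite{Gam} for recent work on random satisfiability. We use the following form of the exponential martingale inequality.

\begin{proposition}\label{prop:mart}
Fix $M$ and $t>0$. Let $S^{(j)}:=\bigcap_{i\le M,\,i\ne j}H(\xi_i)$ and
\[
V_j:=2^{-N}\sum_{x\in\Sigma_N}\Big(\E\big[e^{tD(S^{(j)},x)}-1\,\big|\,\F_{j-1}\big]\Big)^2,\qquad V:=\sum_{j=1}^MV_j .
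\]
Then $\P(|\Phi(S_M)-\E\Phi(S_M)|\ge a)\le2e^{-ta+v}+\P(V>v)$ for all $a,v>0$.
\end{proposition}

Section \ref{sec:mart} contains the short proof.

\section{Proof Outline}
From now on $N$ is large, as the hypotheses of Theorem \ref{thm:main} force it to be. The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except that they may depend on $K$ where we assume $\kappa\ge-K$. We write $\ip xy:=x\cdot y/\sqrt N$.

Most of the work is to concentrate the hitting time
\[
T:=\min\{M:S_M=\varnothing\}.
\]
We do this by finding a notion of size for $S_M$ that is concentrated, and such that sets of small size disappear quickly.

\begin{lemma}\label{lem:cross}
Let $\Phi$ be increasing with $\Phi(\varnothing)=0$. Let $L>0$ and $M_1<M_2$. Suppose that
\begin{enumerate}
\item[(i)] $\E\Phi(S_{M_1})>L/2\ge\E\Phi(S_{M_2})$;
\item[(ii)] $\P(|\Phi(S_M)-\E\Phi(S_M)|\ge L/4)\le\delta$ for $M_1\le M\le M_2$;
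\item[(iii)] $\P(S\cap S_n\ne\varnothing)\le\delta$ for every deterministic $S$ with $\Phi(S)\le3L/4$.
\end{enumerate}
Let $M_0$ be the least $M$ with $\E\Phi(S_M)\le L/2$. Then $\P(M_0\le T\le M_0+n)\ge1-3\delta$.
\end{lemma}
\begin{proof}
We have $M_1<M_0\le M_2$. By (ii), with probability at least $1-2\delta$ both $\Phi(S_{M_0-1})>L/4$ and $\Phi(S_{M_0})\le3L/4$. The first inequality gives $T\ge M_0$. Given the second, apply (iii) to $S_{M_0}$ and the next $n$ half cubes.
\end{proof}

\subsection{Gaussian width}
Let $g$ be a standard Gaussian vector in $\R^N$, independent of everything else. For $A\subset\Sigma_N$, put $X_A:=\max_{y\in A}\ip gy$, with $X_\varnothing=-\infty$, and $w(A):=\E X_A$. Measuring by $w(A)^2$ the number of random constraints that $A$ can withstand goes back to Gordon \cite{Gor}; see also \cite{ALMT}. We use a version truncated at a level $h\ge2$:
\[
\chi_h(x):=h\min\{(x-h)_+,h\},\qquad\phi_h(A):=\E\chi_h(X_A)\in[0,h^2].
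\]
Since $X_A$ is a $1$-Lipschitz function of $g$ and $e^{-h^2/2}<1/4$,
\begin{equation}\label{eq:phiw}
w(A)\ge3h\quad\Longrightarrow\quad\phi_h(A)>3h^2/4 .
\end{equation}
We say that $A$ has \emph{radius $r$ about $z$} if $z\in\Sigma_N\cup\{0\}$ and $\|y-z\|_2\le r\sqrt N$ for all $y\in A$. Every set has radius $1$ about $0$.

\begin{lemma}\label{lem:one}
There is an absolute constant $c_1\in(0,1)$ with the following property. Let $A\ne\varnothing$ have radius $r$ about $z$, let $2\le h\le\sqrt N$, and put
\[
u_*^2:=c_1h^3/\sqrt N,\qquad G:=\chi_h(X_A)-\chi_h(X_{A\cap H(\xi)})\in[0,h^2].
\]
Then for $0<u\le u_*$,
\[
\P\big(G>3u^2,\ \kappa-\ip\xi z\le u/4\big)\le4e^{-cu^2/r^2}+Ce^{-ch^2}.
\]
\end{lemma}

\begin{lemma}\label{lem:life}
If $\kappa\ge-K$, $A\ne\varnothing$ and $nk\ge Cw(A)^2$, then $\P(A\cap S_n\ne\varnothing)\le e^{-cnk}$.
\end{lemma}

These lemmas are proved in Section \ref{sec:width}. They suffice when $\kappa$ is bounded below.

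\subsection{Small balls}\label{sec:outline-small}
Here we assume $b\le b_*$, where $b_*$ is a sufficiently small absolute constant. The constants in the lemmas remain valid if $b_*$ is decreased. The central limit theorem and Hoeffding's inequality give
\begin{equation}\label{eq:kappa}
\kappa\le-1,\qquad\kappa^2\le2\log(1/b).
\end{equation}
Put
\[
\beta:=-\log(1-b),\quad\nu_M:=\E|S_M|=2^Ne^{-\beta M},\quad\rho:=b^{1/5}+N^{-1/5},\quad\zeta:=b^{7/6}+N^{-1},
\]
and $\psi(x):=\kappa^2(\kappa-x)_+^2$. Call $y,y'\in\Sigma_N$ \emph{separated} if $y\cdot y'\le\rho N$. The first lemma limits the positive correlation between the removals of two separated points.

\begin{lemma}\label{lem:two}
If $y,y'$ are separated, then
\[
\P(y,y'\notin H(\xi))\le(1+N^{-1})\,b^{2-4\rho}\le b^2+Cb\zeta .
\]
Moreover, $\E[\psi(\ip\xi y)\psi(\ip\xi{y'})]$ is at most $Cb$ for all $y,y'$. It is at most $Cb^2$ if $y,y'$ are separated and $b\ge N^{-2}$.
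\end{lemma}

Let $Q_M(d)$ be the number of ordered pairs in $S_M\times S_M$ that are not separated and are at Hamming distance at least $d$. The next estimate is a first moment count of the kind used to prove freezing \cite{APZ,PX,GL}, made uniform in the margin.

\begin{lemma}\label{lem:pairs}
For $M\le N/b$ and $d\ge0$, we have $\E Q_M(d)\le C\nu_Me^{-c\sqrt{dN}}+\nu_M^2e^{-N\rho^2/5}$.
\end{lemma}

The following lemma is a version of Talagrand's estimate for one added half cube \cite{Tal} that keeps track of the dependence on $b$.

\begin{lemma}\label{lem:spread}
There is an absolute constant $\gamma\in(0,1)$ with the following property. Let $\mu$ be a probability measure on $\Sigma_N$, and let $\eta$ be the $\mu^{\otimes2}$-measure of the pairs that are not separated. For $\Lambda\ge C$, put $J:=\min\{-\log\mu(H(\xi)),\Lambda\}$. Then
\[
\E e^{\gamma(J-\beta)}\le1+Cb(\zeta+e^{3\Lambda}\eta),\qquad\E(e^{\gamma J}-1)^2\le Cb(b+\zeta+e^{3\Lambda}\eta).
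\]
\end{lemma}

Adding the half cubes one at a time, as Perkins and Xu \cite{PX} did in the symmetric model, we obtain the following bound.

\begin{lemma}\label{lem:loc}
If $CN\zeta\le x\le N\rho^2/100$ and $M=\lfloor(N\log2-12x)/\beta\rfloor$, then $\P(|S_M|<e^{11x})\le Ce^{-cx}$.
\end{lemma}

These four lemmas are proved in Section \ref{sec:small}. They suffice when $b\le N^{-3/4}$. For larger $b$, the error $N\zeta$ exceeds the precision $\sqrt{Nb}$ that we need.

\subsection{Clustered sets}\label{sec:outline-cl}
Here we assume $N^{-3/4}\le b\le b_*$ and $1\le\ell\le N^{1/20}$. Put
\[
L:=\sqrt{Nb\ell},\qquad h:=\sqrt L/|\kappa|,\qquad r:=2b^{3/4}.
\]
Then
\begin{equation}\label{eq:scales}
Nb\ge N^{1/4},\qquad L\ge N^{1/8},\qquad\frac\ell L=\frac L{Nb}\le N^{-1/10},\qquad2\le h\le\sqrt N .
\end{equation}

\begin{defn}
A set $S\subset\Sigma_N$ is \emph{clustered} if any two of its points are either separated or at Hamming distance at most $b^{3/2}N$.
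\end{defn}

Points within distance $2b^{3/2}N$ are not separated. So on a clustered set $S$, being within distance $b^{3/2}N$ is an equivalence relation. We call its classes \emph{clusters} and denote their number by $\mathrm{cl}(S)$. Each cluster $A$ has radius $r$ about any of its points, and
\begin{equation}\label{eq:clsize}
\log|A|\le CNb^{3/2}\log(1/b)\le Nb .
\end{equation}
For a nonempty clustered set $S$, let $\Phi(S):=\max\{\Phi_1(S),\Phi_2(S)\}$, where
\begin{equation}\label{eq:Phi}
\Phi_1(S):=\min\{(\log\mathrm{cl}(S)-4L)_+,L\},\qquad
\Phi_2(S):=\one_{\{b\ge N^{-2/9}\}}\max_{A\text{ cluster of }S}\kappa^2\phi_h(A).
\end{equation}
Set $\Phi(\varnothing):=0$, and $\Phi(S):=L$ if $S$ is not clustered. A subset $S'$ of a clustered set is clustered, and its clusters are the nonempty sets $A\cap S'$. Hence $\Phi$ is increasing, with values in $[0,L]$.

\begin{lemma}\label{lem:cllife}
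If $\Phi(S)\le3L/4$ and $n\ge CL/b$, then $\P(S\cap S_n\ne\varnothing)\le e^{-L}$.
\end{lemma}

\begin{lemma}\label{lem:clone}
Let $S$ be nonempty and clustered, and let $0<t\le\ell/L$. There are a point $z(S)\in S$ and a function $R_S\ge0$ on $\Sigma_N$ such that
\[
e^{tD(S,x)}-1\le Ct\,\psi(\ip x{z(S)})+R_S(x)\quad\text{for all }x,\qquad\E R_S(\xi)^2\le Ct^2b^2+N^{-3}.
\]
\end{lemma}

Both lemmas are proved in Section \ref{sec:cl}. The term $\psi(\ip\xi{z(S)})$ has second moment of order $b$, while on average we can afford only $b^2$ per half cube. We recover the missing factor from the conditional expectation inside the square in $V_j$. Unless $j$ is among the last $O(N)$ indices, two independent continuations of $\xi_1,\dots,\xi_{j-1}$ are very likely to produce separated points $z(S)$ and $z(S')$, and then Lemma \ref{lem:two} applies. This is an instance of the connection between chaos and superconcentration developed by Chatterjee \cite{Cha}.

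\section{Proof of Theorem \ref{thm:main}}
Let $T_*$ be a median of $T$. In Steps 1--3 we show that $cm\le T_*\le Cm$ and that
\begin{equation}\label{eq:goal}
\P(T\in I)\ge1-Ce^{-c\ell}\quad\text{for some interval $I$ of length at most }Cm\Delta(\ell).
\end{equation}
If $b\ge b_*$, then $\kappa\ge-\sqrt{2\log(1/b_*)}$ by Hoeffding's inequality. So the three steps cover all margins, with absolute constants.

\medskip\noindent\textbf{Step 1: $\kappa\ge-K$.}
Here $b\ge c$, so $n_0:=N/k$ has the same order as $m$. Let $C\le\ell\le n_0/256$, and take
\[
L=h^2=k\sqrt{n_0\ell},\qquad\Phi=\phi_h .
\]
Then $2\le h\le\sqrt N/4$, $u_*\le h$, and $u_*^2=c_1kn_0^{1/4}\ell^{3/4}\ge c_1k\ell\ge16k$. For any $A\ne\varnothing$, Lemma \ref{lem:one} with $z=0$ and $r=1$ gives a constant $c_2>0$ such that
\[
\P(G>x)\le Ce^{-c_2x}\qquad\text{for }48k\le x\le3u_*^2 .
\]
Let $t=c_3\ell/L$, where $c_3\le\min\{1,c_2/4,c_1c_2/2\}$ is chosen below. Then $tk=c_3\sqrt{\ell/n_0}\le c_3$ and $2tL\le c_2u_*^2$. Using $G\le L\le kn_0$ and $e^{-c_2u_*^2}\le C/n_0$, we get
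\begin{align}
\E(e^{tG}-1)^2&\le t^2\,\E[G^2e^{2tG};G\le3u_*^2]+Ce^{2tL-3c_2u_*^2}\le\frac{C(c_3^2\ell+1)}{n_0},\label{eq:G2}\\
\E G&\le Ck+CLe^{-3c_2u_*^2}\le Ck,\label{eq:G1}
\end{align}
where $C$ does not depend on $c_3$.

We check the hypotheses of Lemma \ref{lem:cross} with $M_1=0$ and $M_2=\lceil Cn_0\rceil$. Since $w(\Sigma_N)=\sqrt{2N/\pi}\ge3h$, \eqref{eq:phiw} gives $\Phi(S_0)>3L/4$. Lemma \ref{lem:life} gives $\P(S_{M_2}\ne\varnothing)\le1/2$. So (i) holds.

Since $D(A,\xi)=\E[G\mid\xi]$, Jensen's inequality and \eqref{eq:G2} show that $V\le C(c_3^2\ell+1)$ surely, for $M\le M_2$. Also $tL/4=c_3\ell/4$. For small $c_3$, Proposition \ref{prop:mart} thus gives (ii) with $\delta=Ce^{-c\ell}$. Finally, \eqref{eq:phiw} and Lemma \ref{lem:life} give (iii) with $n=\lceil CL/k\rceil\le C\sqrt{m\ell}$, because $L\ge\ell$. This proves \eqref{eq:goal}.

By \eqref{eq:G1}, each half cube lowers $\E\Phi(S_M)$ by at most $Ck$, so $M_0\ge cL/k$. For $\ell=n_0/256$, the interval $[M_0,M_0+n]$ therefore lies in $[cn_0,Cn_0]$. Hence $cm\le T_*\le Cm$.

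\medskip\noindent\textbf{Step 2: $b\le N^{-3/4}$.}
Now $m=N/b$ and $N\zeta\le1+\sqrt{Nb}$. For $1\le\ell\le N^{1/20}$, Lemma \ref{lem:loc} applies with $x=C(\ell+\sqrt{Nb})$, since $N\rho^2\ge N^{3/5}$. Together with the bound $\P(T>M)\le\nu_M$, it gives
\[
\P\big(|\beta T-N\log2|\le12x\big)\ge1-Ce^{-c\ell}.
\]
As $b\le\beta\le2b$ and $x/b\le Cm\Delta(\ell)$, both claims follow.

\medskip\noindent\textbf{Step 3: $N^{-3/4}\le b\le b_*$.}
Let $1\le\ell\le N^{1/20}$, and take $L$ and $\Phi$ from Section \ref{sec:outline-cl}. Put
\[
M_1:=\lfloor(N\log2-12Nb)/\beta\rfloor,\qquad M_2:=\lfloor N/b\rfloor .
\]
By Lemma \ref{lem:loc} with $x=Nb$, we have $|S_{M_1}|\ge e^{11Nb}$ with probability at least $3/4$. On this event, by \eqref{eq:clsize}, either $S_{M_1}$ is not clustered or it has at least $e^{10Nb}\ge e^{5L}$ clusters. In both cases $\Phi(S_{M_1})=L$. Also $\E\Phi(S_{M_2})\le L\nu_{M_2}\le L/2$. So hypothesis (i) of Lemma \ref{lem:cross} holds. Lemma \ref{lem:cllife} gives (iii) with $n=\lceil CL/b\rceil\le C\sqrt{m\ell}$.

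To prove (ii), fix $M\in[M_1,M_2]$ and $j\le M$. Write $S=S^{(j)}$, and let $S'$ be a conditionally independent copy of $S$ given $\F_{j-1}$. Let $B_j$ be the event that at least one of the following occurs:
\begin{itemize}
\item $S$ is not clustered;
\item $M-j\ge14N$, and some pair in $S\times S'$ is not separated.
\end{itemize}
We have $\nu_{M-1}\le Ce^{12Nb}$ and $\rho^2\ge b^{2/5}$. By Lemma \ref{lem:pairs}, the first alternative has probability at most
\[
\E Q_{M-1}(b^{3/2}N)\le Ce^{12Nb-cNb^{3/4}}+Ce^{24Nb-N\rho^2/5}\le Ce^{-Nb}.
\]
When $M-j\ge14N$, the second has probability at most
\[
(1-b)^{2(M-j)}\,\E Q_{j-1}(0)\le C\nu_{M-1}(1-b)^{M-j}+\nu_{M-1}^2e^{-N\rho^2/5}\le Ce^{-Nb}.
\]
Thus $\P(B_j)\le Ce^{-Nb}$.

Take $t=c_4\ell/L$ with $c_4\le1$. The quantity $e^{tD(S,x)}-1$ vanishes when $S$ is empty. It is at most $e^\ell$ when $S$ is not clustered, and otherwise Lemma \ref{lem:clone} bounds it. Interpret $\psi(\ip x{z(S)})$ as $0$ in the first two cases. Squaring and averaging over $x$ gives
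\[
V_j\le Ct^2\,\E\big[\psi(\ip\xi{z(S)})\,\psi(\ip\xi{z(S')})\,\big|\,\F_{j-1}\big]+Ct^2b^2+3N^{-3}+3e^{2\ell}\P(B_j\mid\F_{j-1}),
\]
where $\xi$ is independent of $S$, $S'$ and $\F_{j-1}$. By Lemma \ref{lem:two},
\[
V_j\le Ct^2\big(b^2+b\one_{\{M-j<14N\}}\big)+3N^{-3}+Ce^{2\ell}\P(B_j\mid\F_{j-1}).
\]
Sum over $j\le M\le N/b\le N^2$, and note that $t^2Nb=c_4^2\ell$. Markov's inequality, applied to the sum of the last terms, yields
\[
\P(V>Cc_4^2\ell+1)\le CN^2e^{2\ell-Nb}\le e^{-\ell},
\]
with $C$ independent of $c_4$. For small $c_4$, Proposition \ref{prop:mart} gives (ii) with $\delta=Ce^{-c\ell}$. Lemma \ref{lem:cross} now proves \eqref{eq:goal}. It also gives $cm\le T_*\le Cm$, since $M_1$ and $M_2+n$ have order $m$.

\medskip\noindent\textbf{Step 4: from $T$ to $p_N$.}
Let $\ell$ be as in the theorem, and apply \eqref{eq:goal} with a large constant multiple of $\ell$. The resulting interval has probability more than $1/2$, so it contains $T_*$. Hence
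\begin{equation}\label{eq:T}
\P\big(|T-T_*|>Cm\Delta(\ell)\big)\le e^{-2\ell}.
\end{equation}
Let $\Pi_\lambda$ be an independent Poisson variable of mean $\lambda$. The set $\{\xi_i:i\le\Pi_\lambda\}$ contains each point independently with probability $p=1-\exp(-\lambda2^{-N})$. Therefore
\begin{equation}\label{eq:pois}
\P_p(\mathcal E)=\P(T\le\Pi_\lambda).
\end{equation}
Let $\lambda(\theta)$ be the value of $\lambda$ that corresponds to $p_N(\theta)$. For $\lambda\le2T_*$, Chernoff's inequality gives $\P(|\Pi_\lambda-\lambda|>C\sqrt{m\ell})\le e^{-2\ell}$. With \eqref{eq:T}, this shows that
\begin{equation}\label{eq:upper}
T_*-Cm\Delta(\ell)\le\lambda(\epsilon)\le\lambda(1-\epsilon)\le T_*+Cm\Delta(\ell).
\end{equation}
Here we take the constant $c$ in the range of $\ell$ so small that $Cm\Delta(\ell)\le T_*/2$.

The lower bound follows from two standard comparisons. Put $\lambda_0=\lambda(1/2)$ and $\lambda_1=\lambda(1-\epsilon)$. A point that survives at intensity $\lambda_0$ still survives at intensity $\lambda_1$ with probability $e^{-b(\lambda_1-\lambda_0)}$. So
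\begin{equation}\label{eq:survive}
\epsilon\ge\tfrac12e^{-b(\lambda_1-\lambda_0)},
\end{equation}
and $\lambda_1-\lambda_0\ge\ell/(2b)\ge m\ell/(2N)$. Next, the density of the law of $\Pi_{\lambda_0}$ with respect to that of $\Pi_{\lambda_1}$ has second moment $\exp((\lambda_1-\lambda_0)^2/\lambda_1)$. The Cauchy--Schwarz inequality, applied to the event that the intersection is nonempty, gives
\[
\tfrac14\le\epsilon\exp\big((\lambda_1-\lambda_0)^2/\lambda_1\big).
\]
So $\lambda_1-\lambda_0\ge c\sqrt{m\ell}$ as well. With \eqref{eq:upper}, we conclude that $\lambda(1-\epsilon)-\lambda(\epsilon)$ has order $m\Delta(\ell)$, while $\lambda(\epsilon)$ and $\lambda(1-\epsilon)$ have order $m$.

Finally, \eqref{eq:range} gives $2^Nb\ge N+1$, so $m\le2^N$. Hence $dp/d\lambda$ has order $2^{-N}$ throughout $[0,Cm]$, and the theorem follows.\qed

\begin{proof}[\bf Proof of Corollary \ref{cor:sharp}]
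If $\limsup\kappa_N/\sqrt N\le0$, then $m\ge N/k\to\infty$. So \eqref{eq:main} gives the claim for small $\epsilon$, and monotonicity gives it for all $\epsilon$. Otherwise $N/k$ is bounded along a subsequence. Along it, Lemma \ref{lem:life} with $A=\Sigma_N$ shows that $T$ is bounded in probability, so $\lambda(3/4)$ is bounded. But \eqref{eq:survive} holds for every $\epsilon<1/2$ and gives $\lambda(3/4)-\lambda(1/2)\ge\log2$. Hence $p_N(3/4)/p_N(1/4)$ does not tend to $1$.
\end{proof}

\section{Properties of the Gaussian width}\label{sec:width}
To find a point of $A\cap H(\xi)$ that nearly maximizes $\ip g\cdot$, we maximize in the direction $g+\theta\xi$. We then regard this direction as a noisy observation of $\xi$, a viewpoint familiar from stochastic localization \cite{Eld}.

\begin{proof}[\bf Proof of Lemma \ref{lem:one}]
Put $\theta=u/h$ and $\theta_*=u_*/h$, so that $\theta^2\le\theta_*^2=c_1h/\sqrt N\le1$. Let $\tilde g=g+\theta\xi$. Let $y_0$ and $y_1$ maximize $\ip g\cdot$ and $\ip{\tilde g}\cdot$ over $A$, with ties broken by a fixed order. By Bayes' formula, given $\tilde g$ the coordinates of $\xi$ are independent, with means $\tau^i=\tanh(\theta\tilde g^i)$. Consider the four inequalities
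\begin{equation}\label{eq:four}
\begin{gathered}
|\ip\xi{y_0-z}|\le u/8,\qquad|\ip{\xi-\tau}{y_1-z}|\le u/8,\\
|\ip{\tau-\theta\tilde g}{y_1-z}|\le u/8,\qquad|\ip gz|\le h/4 .
\end{gathered}
\end{equation}
Each of the first two fails with probability at most $2e^{-u^2/(128r^2)}$, by Hoeffding's inequality conditioned on $g$ and on $\tilde g$ respectively. The fourth fails with probability at most $2e^{-h^2/32}$.

For the third, let $a_i=1+|g^i|\ge|\tilde g^i|$ and $U_i=\min\{\theta_*a_i^3,a_i/\theta_*\}$. Since $|\tanh x-x|\le\min\{|x|^3,|x|\}$, its left side is at most $2\theta\theta_*N^{-1/2}\sum_iU_i$. So it holds whenever
\[
\sum_iU_i\le\frac{h\sqrt N}{16\theta_*}=\frac{\theta_*N}{16c_1}.
\]
As $U_i\le a_i^2$, we have $\E e^{U_i/8}\le1+\theta_*\E[a_i^3e^{a_i^2/8}]\le e^{C\theta_*}$. For small $c_1$, Markov's inequality shows that the third inequality fails with probability at most $e^{-\theta_*N}\le e^{-\sqrt{c_1}h^2}$.

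Assume now \eqref{eq:four} and $\kappa-\ip\xi z\le u/4$. We show that $G\le3u^2$. If $X_A\le h$ then $G=0$, so suppose $X_A>h$. Then
\[
x_0:=\ip g{y_0-z}\ge3h/4,\qquad x_1:=\ip{\tilde g}{y_1-z}\ge\ip{\tilde g}{y_0-z}\ge x_0-\theta u/8,
\]
and $|\ip\xi{y_1-z}-\theta x_1|\le u/4$. It follows that $\ip\xi{y_1-z}\ge3u/4-u/8-u/4>u/4$, so $y_1\in H(\xi)$. It also follows that
\[
\ip g{y_1-z}=x_1-\theta\ip\xi{y_1-z}\ge(1-\theta^2)x_1-\theta u/4\ge(1-\theta^2)x_0-3\theta u/8 .
\]
Add $\ip gz$ to both sides and use $\theta^2|\ip gz|\le\theta u/4$. This gives $X_{A\cap H(\xi)}\ge(1-\theta^2)X_A-\theta u$. With $X=\min\{X_A,2h\}$, we get
\[
X_{A\cap H(\xi)}\ge X-2h\theta^2-\theta u=X-3u^2/h .
\]
The function $\chi_h$ is increasing and $h$-Lipschitz, and $\chi_h(X)=\chi_h(X_A)$. Hence $G\le3u^2$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $A\ne\varnothing$ have radius $r$ about $z$, and let $F=\max_{y\in A}\sum_{i\le j}\ip{\xi_i}{y-z}$. Then $\E F\le\sqrt{\pi j/2}\,w(A)$. If $a>0$ and $ja^2\ge16w(A)^2$, then $\P(F\ge ja)\le\exp(-ja^2/(16r^2))$.
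\end{lemma}
\begin{proof}
Realize $\xi_i$ as the vector of signs of a standard Gaussian vector $g_i$, so that $\xi_i=\sqrt{\pi/2}\,\E[g_i\mid\xi_i]$. By convexity, $F\le\E[F'\mid\F_j]$, where $F'=\sqrt{\pi/2}\max_{y\in A}\sum_{i\le j}\ip{g_i}{y-z}$. The variable $F'$ has mean $\sqrt{\pi j/2}\,w(A)$, and it is a $\sqrt{\pi j/2}\,r$-Lipschitz function of the $g_i$. This proves the first claim. Under the hypothesis of the second, $\E F'\le ja/2$, so
\[
\E e^{sF}\le\E e^{sF'}\le\exp(sja/2+\pi s^2jr^2/4)\qquad(s>0).
\]
Apply Markov's inequality with $s=a/(\pi r^2)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:life}]
If $\kappa\ge1$, apply Lemma \ref{lem:sum} with $z=0$, $r=1$, $j=n$ and $a=\kappa$.

If $-K\le\kappa\le1$, then $k\le2$. Let $f(x)=\min\{1,(\kappa-x)_+\}$. The mean $\bar f=\E f(\ip\xi y)$ does not depend on $y$, and it is at least $c$ by the central limit theorem. Put $\Gamma=\max_{y\in A}\sum_{i\le n}(\bar f-f(\ip{\xi_i}y))$. Symmetrization, Theorem \ref{thm:contr} and Lemma \ref{lem:sum} give
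\[
\E\Gamma\le2\,\E\max_{y\in A}\sum_{i\le n}\varepsilon_i\ip{\xi_i}y\le\sqrt{2\pi n}\,w(A)\le n\bar f/2 .
\]
If $A\cap S_n\ne\varnothing$, then $\Gamma=n\bar f$. By the bounded differences inequality, this has probability at most $e^{-n\bar f^2/2}$.
\end{proof}

\section{Properties of small balls}\label{sec:small}
In this section $b\le b_*$. Let $q(d):=\P(y,y'\notin H(\xi))$ for two points $y,y'$ at Hamming distance $d$.

\begin{lemma}\label{lem:ball}
The following estimates hold.
\begin{enumerate}
\item[(a)] $\log(1/b)\le C\kappa^2$.
\item[(b)] $\P(\ip\xi y<\kappa-x/|\kappa|)\le e^{2-x}b$ for $x\ge0$.
\item[(c)] If $b\ge1/N$, then $\P(\ip\xi y<\kappa-1/|\kappa|)\ge cb$.
\item[(d)] $b-q(d)\ge cb\sqrt{d/N}$ for $0\le d\le N/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may take $y=(1,\dots,1)$. Let $B=(N+\xi\cdot y)/2$, a binomial variable, and let $s=|\kappa|/\sqrt N\in[N^{-1/2},1)$. Then $b=\P(B\le R)$, where $R$ is the largest integer less than $(1-s)N/2$. For $1\le j\le R$,
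\begin{equation}\label{eq:ratio}
\frac{\P(B=j-1)}{\P(B=j)}=\frac j{N-j+1}\le\frac{1-s}{1+s}\le e^{-2s}.
\end{equation}
Hence, for integers $i\ge0$,
\begin{equation}\label{eq:geom}
\P(B\le R-i)\le e^{-2si}b .
\end{equation}

(a) If $s\ge1/10$, use $b\ge2^{-N}$. Otherwise Stirling's formula gives $\P(B=j)\ge cN^{-1/2}e^{-C\kappa^2}$ for $R-\sqrt N\le j\le R$, and we sum over these $j$.

(b) The event implies $B\le R-\lfloor x/(2s)\rfloor$. Apply \eqref{eq:geom}.

(c) Here $s^2\le2\log N/N$ by \eqref{eq:kappa}. Let $i=\lceil1/(2s)\rceil$. For $R-2i\le j\le R$ we have $N-2j+1\le CsN$, so the ratio in \eqref{eq:ratio} is at least $1-Cs$. Thus $\P(B=j)\ge c\,\P(B=R)$ for these $j$, and $\P(B\le R-i)\ge c\,\P(B=R)/s$. On the other hand, \eqref{eq:ratio} gives $b\le C\,\P(B=R)/s$. Since $B\le R-i$ implies the event in (c), we are done.

(d) Let $d\ge1$ and $Y=\xi^1+\dots+\xi^d$. Then $b-q(d)=\P(B\le R<B-Y)$. Condition on $\xi\cdot y=v$, where $v<0$. The conditional second moment of $Y$ is
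\[
d+d(d-1)\frac{v^2-N}{N(N-1)}\ge\frac d2,
\]
and its conditional fourth central moment is at most $Cd^2$ by Hoeffding's inequality. So its fourth moment is at most $C$ times the square of its second moment. By the Paley--Zygmund inequality, $|Y|\ge\sqrt d/2$ with conditional probability at least $c$.

The sum of the other $N-d$ coordinates is symmetric and unimodal on its lattice, and $v<0$. So for each $a>0$, the value $Y=-a$ is conditionally at least as likely as $Y=a$. Thus $Y\le-\sqrt d/2$ with conditional probability at least $c$. By \eqref{eq:geom},
\[
b-q(d)\ge c\,\P(R-\sqrt d/2<B\le R)\ge cb\big(1-e^{-s\sqrt d}\big)\ge cb\sqrt{d/N}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hc}
Let $f\ge0$ be nonincreasing. Let $a\ge0$ and $a'=a+N^{-1/3}\le1$. If $y\cdot y'\le aN$, then
\[
\E[f(\ip\xi y)f(\ip\xi{y'})]\le(1+N^{-1})\,\|f(\ip\xi y)\|_{1+a'}^2 .
\]
\end{lemma}
\begin{proof}
The left side is a function $I(d)$ of the Hamming distance $d$ between $y$ and $y'$. Pick a coordinate where $y$ and $y'$ agree, and condition on the other coordinates of $\xi$. Write $U,U'$ for their contributions to $\ip\xi y$ and $\ip\xi{y'}$, and let $s=N^{-1/2}$. Then
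\[
I(d)-I(d+1)=\tfrac12\,\E\big[(f(U+s)-f(U-s))(f(U'+s)-f(U'-s))\big]\ge0 .
\]
Let $B$ be binomial with parameters $N$ and $(1-a')/2$. By this monotonicity and Theorem \ref{thm:hyper},
\[
I(d)\,\P(B\le d)\le\E I(B)\le\|f(\ip\xi y)\|_{1+a'}^2 .
\]
Since $d\ge\E B+N^{2/3}/2$, we have $\P(B\le d)\ge1-e^{-N^{1/3}/2}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:two}]
Apply Lemma \ref{lem:hc} with $a=\rho$, so that $a'\le2\rho$ and $2/(1+a')\ge2-4\rho$. The choice $f=\one_{(-\infty,\kappa)}$ gives the first inequality. If $b<N^{-2}$, then $2b^{2-4\rho}\le2b^{3/2}\le2b/N$. If $b\ge N^{-2}$, then $\rho\log(1/b)\le C(b^{1/6}+N^{-1/6})$, so
\begin{equation}\label{eq:b2}
(1+N^{-1})\,b^{2-4\rho}\le b^2\big(1+Cb^{1/6}+CN^{-1/6}\big).
\end{equation}
Since $bN^{-1/6}\le\zeta$, the second inequality follows in both cases.

By Lemma \ref{lem:ball}(b), $\E\psi(\ip\xi y)^s\le Cb$ for $1\le s\le2$. The bound $Cb$ now follows from the Cauchy--Schwarz inequality. The bound $Cb^2$ follows from Lemma \ref{lem:hc} with $f=\psi$, together with \eqref{eq:b2}.
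\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:pairs}]
The expected number of ordered pairs in $S_M\times S_M$ at distance $i$ is
\[
e_i=2^N\binom Ni(1-2b+q(i))^M .
\]
Let $\delta>0$ be a small absolute constant, chosen before $b_*$. For $i\le\delta N$, Lemma \ref{lem:ball}(d) gives $e_i\le\nu_M\binom Ni\exp(-cMb\sqrt{i/N})$. If $Mb\ge N/10$, then $\binom Ni\le(eN/i)^i$ yields $e_i\le\nu_Me^{-c\sqrt{iN}}$ for small $\delta$. The terms with $d\le i\le\delta N$ then sum to at most $C\nu_Me^{-c\sqrt{dN}}$. If $Mb<N/10$, then $\nu_M\ge e^{N/2}$, and these terms sum to at most $\nu_Me^{N/4}\le\nu_M^2e^{-N/4}$.

The remaining pairs have $a:=1-2i/N\in(\rho,1-2\delta)$. For these, Lemma \ref{lem:hc} and $M\le N/b$ give
\[
e_i\le\nu_M^2\exp\big(-Na^2/2+2Mq(i)\big),\qquad2Mq(i)\le4Nb^{(1-a')/(1+a')}.
\]
If $a\le1/4$, the last expression is at most $4Nb^{1/2}\le Nb^{2/5}/4\le Na^2/4$. If $a>1/4$, it is at most $4Nb^{\delta/2}\le Na^2/4$. In both cases $e_i\le\nu_M^2e^{-N\rho^2/4}$. Finally, $Ne^{-N\rho^2/4}+e^{-N/4}\le e^{-N\rho^2/5}$, because $N^{3/5}\le N\rho^2\le N$.
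\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:spread}]
Let $Y=1-\mu(H(\xi))$. Then $\E Y=b$, and $\operatorname{Var}Y\le Cb\zeta+b\eta$ by Lemma \ref{lem:two}.

Let $P_j$ be the largest probability that $j$ given pairwise separated points all lie outside $H(\xi)$, with $P_j=0$ if there are no such points. If $j\rho\le1$, the sum of such points has squared norm at most $2jN$, so $P_j\le e^{-j\kappa^2/4}$ by Hoeffding's inequality. By Lemma \ref{lem:ball}(a), there is an absolute integer $j_0\ge2$ with $e^{-j_0\kappa^2/4}\le b^6$. We may assume $j_0\rho\le1$. For $j\ge j_0$, we then have $P_j\le b^6$, and also $P_j\le Cj^{-\gamma_0}$ by Theorem \ref{thm:tal}. Take the geometric mean of these bounds, and sample $j$ points independently from $\mu$. This gives
\[
\E Y^j\le P_j+j^2b\eta\le Cb^3j^{-\gamma_0/2}+j^2b\eta\qquad(j\ge j_0).
\]

Let $x_0=\log j_0\le\Lambda$. For $x\ge x_0$ and $j=\lfloor e^x\rfloor$, the event $J\ge x$ implies $Y^j\ge(1-1/j)^j\ge1/4$. Hence $\P(J\ge x)\le Cb^3e^{-\gamma_0x/2}+4be^{2x}\eta$. Put $\gamma=\min\{\gamma_0,1\}/8$. Integrating over $x\in[x_0,\Lambda]$ gives
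\begin{equation}\label{eq:tailJ}
\E[e^{2\gamma J};J\ge x_0]\le Cb^3+Cbe^{3\Lambda}\eta .
\end{equation}
On $\{J<x_0\}$ we have $J=-\log(1-Y)$ and $Y\le1-1/j_0$. There Taylor's formula gives
\[
e^{\gamma(J-\beta)}\le1+\gamma\frac{Y-b}{1-b}+C(Y-b)^2,\qquad(e^{\gamma J}-1)^2\le CY^2 .
\]
Both right sides are nonnegative everywhere. Take their expectations and add \eqref{eq:tailJ}.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:loc}]
The process $W_j=|S_j|/\nu_j$ is a nonnegative martingale with $W_0=1$. Let $\tau$ be the first $j$ with $W_j\notin[e^{-x},e^x]$. Since $\nu_M\ge e^{12x}$, it suffices to bound $\P(\tau\le M)$. By Doob's inequality, an exit above $e^x$ has probability at most $e^{-x}$.

For $j\le\tau$, let $J_j=\min\{\log(|S_{j-1}|/|S_j|),3x\}$, and put
\[
U_j=\exp\Big(\gamma\sum_{i\le\min\{j,\tau\}}(J_i-\beta)\Big).
\]
Before time $\tau$ the truncation at $3x$ is inactive, so $U_j=W_j^{-\gamma}\le e^{\gamma x}$ for $j<\tau$. If $W_\tau<e^{-x}$, then $U_\tau\ge e^{\gamma x}$. Indeed, either $U_\tau=W_\tau^{-\gamma}$, or the truncation is active and $U_\tau\ge e^{\gamma(-x+3x-\beta)}$.

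On $\{j<\tau\}$, apply Lemma \ref{lem:spread} to the uniform measure on $S_j$, with $\Lambda=3x$. Here $\eta=Q_j(0)/|S_j|^2\le e^{2x}Q_j(0)/\nu_j^2$. By Lemma \ref{lem:pairs},
\[
\E U_{j+1}\le(1+Cb\zeta)\,\E U_j+Cb\,e^{12x}\big(\nu_j^{-1}+e^{-N\rho^2/5}\big).
\]
We have $\sum_{j<M}b/\nu_j\le1/\nu_M\le e^{-12x}$. Also $Mb\le N$ and $Ne^{-N\rho^2/5}\le e^{-12x}$. Therefore $\E U_M\le Ce^{CN\zeta}\le Ce^{\gamma x/2}$. By Markov's inequality, an exit below $e^{-x}$ by time $M$ has probability at most $Ce^{-\gamma x/2}$.
\end{proof}

\section{Properties of clustered sets}\label{sec:cl}
We keep the assumptions and notation of Section \ref{sec:outline-cl}.

\begin{proof}[\bf Proof of Lemma \ref{lem:cllife}]
We may assume $S\ne\varnothing$. Since $\Phi(S)\le3L/4$, the set $S$ is clustered and $\mathrm{cl}(S)\le e^{5L}$. We claim that every cluster $A$ satisfies $\kappa^2w(A)^2\le9L$. If $b\ge N^{-2/9}$, this follows from \eqref{eq:Phi} and \eqref{eq:phiw}. If $b<N^{-2/9}$, then by \eqref{eq:kappa} and \eqref{eq:clsize},
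\[
\kappa^2w(A)^2\le2\kappa^2r^2\log|A|\le CNb^3\log^2N\le\sqrt{Nb}\le L .
\]

Fix a cluster $A$ and a point $z\in A$. By Lemma \ref{lem:ball}(c) and Chernoff's inequality, there is an absolute constant $c_5>0$ such that, with probability at least $1-e^{-cnb}$, at least $j:=\lfloor c_5nb\rfloor$ indices $i\le n$ satisfy $\ip{\xi_i}z<\kappa-1/|\kappa|$. Suppose that this happens and that $y\in A\cap S_n$. Then $\sum_{i\in I}\ip{\xi_i}{y-z}\ge j/|\kappa|$ for some set $I$ of $j$ indices.

Since $nb\ge CL$, we have $j\ge16\kappa^2w(A)^2$. By Lemma \ref{lem:sum} and a union bound over $I$, the probability that such $y$ and $I$ exist is at most
\[
\binom nj\exp\Big(-\frac j{16\kappa^2r^2}\Big)\le\Big(\frac Cb\Big)^j\exp\Big(-\frac j{128\,b^{3/2}\log(1/b)}\Big)\le e^{-j}.
\]
So $\P(A\cap S_n\ne\varnothing)\le2e^{-cnb}\le e^{-6L}$. Now sum over the clusters.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:clone}]
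If $\Phi(S)=0$, then $D(S,\cdot)=0$ and there is nothing to prove.

Suppose next that $\Phi(S)=\Phi_1(S)>0$. Choose one point from each cluster, and let $\mu$ be uniform on these points. They are pairwise separated, so $\eta=1/\mathrm{cl}(S)\le e^{-4L}$ in Lemma \ref{lem:spread}. Take $\Lambda=L$ there. Since $\mathrm{cl}(S\cap H(\xi))\ge\mathrm{cl}(S)\,\mu(H(\xi))$, we have $D(S,\xi)\le J$. Let $z(S)$ be any point of $S$ and let $R_S(\xi)=e^{tJ}-1$. As $t\le\gamma$, convexity gives $R_S(\xi)\le(t/\gamma)(e^{\gamma J}-1)$. Hence
\[
\E R_S(\xi)^2\le Ct^2b(b+\zeta+e^{-L})\le Ct^2b^2 .
\]

In the remaining case, $b\ge N^{-2/9}$ and $\Phi(S)=\kappa^2\phi_h(A)$ for some cluster $A$. Choose $z=z(S)\in A$. Let $G$ be as in Lemma \ref{lem:one}, and put $v=(\kappa-\ip\xi z)_+$. Then $D(S,\xi)\le\kappa^2\E[G\mid\xi]$, so by Jensen's inequality
\[
e^{tD(S,\xi)}-1\le\E[e^{t\kappa^2G}-1\mid\xi].
\]
We have $h^2\ge N^{7/18}/(2\log N)$, so $u_*^2\ge cN^{1/12}(\log N)^{-3/2}$. Thus $u_0:=N^{1/30}\le u_*$. By \eqref{eq:kappa} and \eqref{eq:scales}, $t\kappa^2G\le1$ when $G\le3u_0^2$. In all cases $t\kappa^2G\le tL\le\ell$. Therefore
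\begin{equation}\label{eq:split}
e^{t\kappa^2G}-1\le400\,t\kappa^2v^2+2t\kappa^2G\,\one_{\{200v^2<G\le3u_0^2\}}+e^\ell\,\one_{\{G>3u_0^2\}}.
\end{equation}
The first term equals $400\,t\,\psi(\ip\xi z)$. Let $R_S(\xi)$ be the conditional expectation, given $\xi$, of the sum of the other two. It remains to bound their second moments.

Let $u_i=2^{-i}u_0$. If $3u_i^2<G\le12u_i^2$ and $200v^2<G$, then $v\le u_i/4$. So Lemma \ref{lem:one} gives
\[
\E[G^2;\,200v^2<G\le3u_0^2]\le C\sum_{i\ge1}u_i^4\big(e^{-cu_i^2/r^2}+e^{-ch^2}\big)\le Cr^4+Cu_0^4e^{-ch^2}\le Cb^3 .
\]
Since $\kappa^4b\le C$, the second term in \eqref{eq:split} has second moment at most $Ct^2b^2$. By Lemma \ref{lem:one} again and Hoeffding's inequality,
\[
\P(G>3u_0^2)\le\P(v>u_0/4)+4e^{-cu_0^2/r^2}+Ce^{-ch^2}\le Ce^{-cN^{1/15}}.
\]
Since $\ell\le N^{1/20}$, the third term in \eqref{eq:split} has second moment at most $N^{-4}$.
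\end{proof}

\section{Proof of Theorem \ref{thm:limit}}
Here $b=O(1/N)$, so $\rho\to0$. Let $\bar q$ be the largest value of $\P(y,y'\notin H(\xi))$ over separated pairs. Lemma \ref{lem:two} gives $\bar q\le2b^{7/4}$. Moreover, $(N/b)(\bar q-b^2)_+\to0$. This follows from the preceding bound when $b<N^{-2}$, and from \eqref{eq:b2} otherwise.

Let $M$ be the largest integer with $\nu_M\ge\log N$. Then $M\le N/b$ and $\nu_M\sim\log N$. By Lemma \ref{lem:pairs},
\[
\E|S_M|^2\le\nu_M^2e^{2M(\bar q-b^2)_+}+\E Q_M(0)=(1+o(1))\nu_M^2,\qquad\E Q_M(1)\to0 .
\]
So with probability tending to one, $S_M$ consists of $(1+o(1))\nu_M$ pairwise separated points. Condition on such a set $S_M$.

Fix $x\in\R$ and let $M'=\lfloor(N\log2+x)/\beta\rfloor$. Then $\nu_{M'}\to e^{-x}$ and $0\le M'-M\le b^{-1}\log N$. By the Bonferroni inequalities, $H(\xi)$ contains $j$ given points of $S_M$ with probability between $1-jb$ and $1-jb+j^2\bar q$. For fixed $j$, these points therefore all lie in $S_{M'}$ with probability $(1+o(1))(1-b)^{j(M'-M)}$. Hence the $j$-th conditional factorial moment of $|S_{M'}|$ tends to $e^{-jx}$, and $|S_{M'}|$ converges in law to a Poisson variable of mean $e^{-x}$. In particular,
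\[
\P(\beta T-N\log2\le x)\longrightarrow\exp(-e^{-x}).
\]

The value of $p$ in the theorem corresponds in \eqref{eq:pois} to $\lambda=(N\log2-\log a)/b$. Since $\beta=b+b^2/2+O(b^3)$, we have $\beta\lambda-N\log2\to\sigma^2/2-\log a$ and $\beta^2\lambda\to\sigma^2$. So $\beta\Pi_\lambda-N\log2$ converges in law to $\sigma^2/2-\log a-\sigma Z$. As $\Pi_\lambda$ and $T$ are independent, \eqref{eq:pois} gives the result.\qed

\section{Proof of Proposition \ref{prop:mart}}\label{sec:mart}
Let $d_j(x)=\E[D(S^{(j)},x)\mid\F_{j-1}]\ge0$, and let $\bar d_j$ be its average over $x\in\Sigma_N$. We have $\Phi(S_M)=\Phi(S^{(j)})-D(S^{(j)},\xi_j)$, and $S^{(j)}$ does not involve $\xi_j$. Hence
\[
\E[\Phi(S_M)\mid\F_j]-\E[\Phi(S_M)\mid\F_{j-1}]=\bar d_j-d_j(\xi_j).
\]
Let $s=\pm t$. Using $\log y\le y-1$, then $e^y-1-y\le(e^{|y|}-1)^2$, and then Jensen's inequality, we get
\begin{align*}
\log\E\big[e^{s(d_j(\xi_j)-\bar d_j)}\,\big|\,\F_{j-1}\big]
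&\le2^{-N}\sum_x\big(e^{sd_j(x)}-1-sd_j(x)\big)\\
&\le2^{-N}\sum_x\big(e^{td_j(x)}-1\big)^2\le V_j .
\end{align*}
Each $V_j$ is $\F_{j-1}$-measurable, so $\E\exp\big(s(\E\Phi(S_M)-\Phi(S_M))-V\big)\le1$. Markov's inequality on the event $\{V\le v\}$, applied for both signs of $s$, proves the proposition.\qed

\small
\begin{thebibliography}{99}
\bibitem{ALS} E. Abbe, S. Li, and A. Sly. Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. In \emph{Proc. 62nd FOCS}, 2021.
\bibitem{Alt} D. J. Altschuler. Critical window of the symmetric perceptron. \emph{Electron. J. Probab.}, 28, no. 123, 2023.
\bibitem{Alt2} D. J. Altschuler. Zero-one laws for random feasibility problems. arXiv:2309.13133.
\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference}, 3, 2014.
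\bibitem{APZ} B. Aubin, W. Perkins, and L. Zdeborov\'a. Storage capacity in symmetric binary perceptrons. \emph{J. Phys. A}, 52, 2019.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Cha} S. Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.
\bibitem{DS} J. Ding and N. Sun. Capacity lower bound for the Ising perceptron. In \emph{Proc. 51st STOC}, 816--827, 2019.
\bibitem{Eld} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23, 2013.
\bibitem{Gam} D. Gamarnik. The satisfiability conjecture for random $k$-SAT formulas. Human-friendly exposition of the recent OpenAI resolution. arXiv:2611.10139.
\bibitem{GL} S. Gong and S. Li. Strong freezing in binary perceptron models. arXiv:2610.06275.
\bibitem{Gor} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317. Springer, 1988.
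\bibitem{Hua} B. Huang. Capacity threshold for the Ising perceptron. arXiv:2404.18902.
\bibitem{KR} J. H. Kim and J. R. Roche. Covering cubes by random half cubes, with applications to binary neural networks. \emph{J. Comput. System Sci.}, 56, 1998.
\bibitem{KM} W. Krauth and M. M\'ezard. Storage capacity of memory networks with binary couplings. \emph{J. Physique}, 50, 1989.
\bibitem{LSZ} S. Li, T. Schramm, and K. Zhou. Discrepancy algorithms for the binary perceptron. arXiv:2408.00796.
\bibitem{NS} S. Nakajima and N. Sun. Sharp threshold sequence and universality for Ising perceptron models. In \emph{Proc. 34th SODA}, 638--674, 2023.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{PX} W. Perkins and C. Xu. Frozen 1-RSB structure of the symmetric Ising perceptron. In \emph{Proc. 53rd STOC}, 2021.
\bibitem{SS} A. Sah and M. Sawhney. Distribution of the threshold for the symmetric perceptron. arXiv:2301.10701.
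\bibitem{Shm} Y. Shmalo. The storage capacity of the Ising perceptron: verification of the outstanding numerical conditions. arXiv:2607.11010.
\bibitem{Tal} M. Talagrand. Intersecting random half cubes. \emph{Random Structures Algorithms}, 15, 1999.
\bibitem{Xu} C. Xu. Sharp threshold for the Ising perceptron model. \emph{Ann. Probab.}, 49(5):2399--2415, 2021. Statements and numbering refer to the May 2019 version, arXiv:1905.05978.
\end{thebibliography}
\end{document}
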